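# THE EXACT ORDER OF ACCURACY OF THE MONTE CARLO METHOD IN $C(T)$ FOR INTEGRANDS FROM THE SPACES $\mathbf F_\psi(\Omega)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the uniform error of the Monte Carlo method for integrals depending on a parameter, for every space $\mathbf F_\psi(\Omega)$, every compact parameter set, and every sample size and reliability. For reliability at least $3/4$, the bound has the order of the worst-case error, provided that $\psi$ satisfies a mild regularity condition or some power greater than one of the metric is again a metric.

*2020 Mathematics Subject Classification.* Primary 60G17; Secondary 60E15, 65C05.

*Key words and phrases.* Spaces $\mathbf F_\psi(\Omega)$, majorizing measures, sample means, lower bounds, Monte Carlo method.

## 1. Introduction

Our starting point is Theorem 4.1 of Kozachenko and Mlavets [1]; see also [2, Chapter 9]. It gives a sample size sufficient for evaluating an integral $I(t)=\mathsf E\,\xi(t)$ with prescribed accuracy and reliability in $C(T)$. The theorem assumes an inequality for independent sums, called condition $\mathbf H$, and the convergence of an entropy integral. We dispense with both assumptions and find the order of the best accuracy that can be guaranteed.

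Let $\varepsilon_n(\delta)$ be this accuracy, for $n$ trials and reliability $1-\delta$, over all integrands with $\|\xi(t)-\xi(s)\|_\psi\le d(t,s)$ and $\inf_t\|\xi(t)\|_\psi\le A$. Theorem 4.1 below states that

$$
\varepsilon_n(\delta)\asymp A\,q_n\Big(\ln\frac8\delta\Big)+\inf_\mu\sup_{t\in T}\int_0^{\operatorname{diam}T}q_n\Big(\ln\frac{8}{\delta\,\mu(B(t,r))}\Big)\,dr,
$$

where $\mu$ ranges over the probability measures on $T$ and $q_n$ is given explicitly in terms of $\psi$. The upper bound always holds, with numerical constants. The lower bound is proved for $\delta\le1/4$ in two cases:

- on every compact metric space, with a constant depending only on $\psi$, if a number $K_\psi$ is finite, as it is for all three families of functions $\psi$ considered in [1];
- for every $\psi$, with a constant depending only on $\beta$, if $d^{1/\beta}$ is a metric for some $\beta\in(0,1)$.

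The spaces $\mathbf F_\psi(\Omega)$ go back to Ermakov and Ostrovskiĭ [3]. Ostrovsky and Sirota [4] also construct uniform confidence regions for the Monte Carlo method. For a single process with Orlicz increments, majorizing measures were studied by Talagrand [5] and Bednorz [6, 7]. In particular, [7] proves their necessity when a power greater than one of $d$ is a metric. The case $n=1$ of our theorem is a variant of those results.

Upper bounds applicable to sample means are known for Weibull and mixed tails [8, 9] and for envelopes in suitable Orlicz spaces [10]. Sharp results are known for scalar sums [11, 12] and for maxima of finitely many means under envelope conditions [13, 14]. The main contribution here is a matching lower bound that holds simultaneously for all $n$ and $T$ and requires no doubling condition on $\psi$. It rests on inequality (4), which separates the effect of one large summand, acting at many scales together, from effects that can be produced independently at each scale.

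Section 2 deals with means of random variables. Section 3 contains the upper and lower bounds for processes. In Section 4 we apply them to the Monte Carlo method and compute the result for cubes.

## 2. Means of random variables from $\mathbf F_\psi(\Omega)$

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\bar X$ for the mean of $n$ independent copies of $X$, $\sigma$ for a symmetric random sign, and $\eta$ for a standard exponential variable.

**Definition 2.1** (cf. [1, 3]). Let $\psi:[2,\infty)\to(0,\infty]$ be nondecreasing, with $\psi(2)<\infty$ and $\psi(u)\to\infty$ as $u\to\infty$. The space $\mathbf F_\psi(\Omega)$ consists of the random variables with finite norm

$$
\|X\|_\psi=\sup_{u\ge2:\ \psi(u)<\infty}\frac{(\mathsf E|X|^u)^{1/u}}{\psi(u)}.
$$

In [1] the supremum is over $u\ge1$. That norm lies between $\|X\|_\psi$ and $\frac{\psi(2)}{\psi(1)}\|X\|_\psi$. Our upper bounds therefore apply to it unchanged, and our lower bounds apply after multiplication by $\psi(1)/\psi(2)$. Infinite values of $\psi$ are allowed so as to include the spaces $L_p$, $2\le p<\infty$.

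Put

$$
h(x)=\inf_{u\ge2}e^{x/u}\psi(u),\qquad x\ge0 .
$$

Then $h(0)=\psi(2)$, $h(x)\to\infty$ as $x\to\infty$, and $h(x)\le h(x+y)\le e^{y/2}h(x)$ for $y\ge0$. Markov's inequality and the definition of the norm give

$$
\|X\|_\psi\le1\ \Longrightarrow\ \mathsf P\{|X|>h(x)\}\le e^{-x}\quad\text{for all }x\ge0, \tag{1}
$$

$$
\mathsf P(E)\le e^{-x}\ \Longrightarrow\ \|h(x)\mathbf 1_E\|_\psi\le1. \tag{2}
$$

The tail bound in (1) implies that $|X|$ is stochastically dominated by $h(\eta)$.

**Definition 2.2.** The regularity constant of $\psi$ is $K_\psi=\|h(\eta)\|_\psi\in[1,\infty]$.

**Example 2.1.** Suppose that $\psi(u+e^{-u})\le C_0\psi(u)<\infty$ for all $u\ge2$. With $u'=u+e^{-u}$ we have

$$
\mathsf E\,h(\eta)^u\le\psi(u')^u\,\mathsf E\,e^{u\eta/u'}=\psi(u')^u(1+ue^u)\le(e^2C_0\psi(u))^u .
$$

Thus $K_\psi\le e^2C_0$. This covers $u^\alpha$, $e^{au^b}$ and $(\ln(u+1))^\lambda$ for all positive values of the parameters.

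**Definition 2.3.** For an integer $n\ge1$ and $x\ge2$, put

$$
q_n(x)=\psi(2)\sqrt{\frac{x\wedge n}{n}}+\max_{1\le k\le x\wedge n}\frac kn\,h\Big(\frac xk+\ln\frac nk\Big),\qquad j_n(x)=\frac{h(x+\ln n)}n ,
$$

where $k$ is real. We set $q_n(\infty)=\infty$.

The term with index $k$ describes a deviation caused by about $k$ large summands, and $j_n$ is the term with $k=1$.

**Lemma 2.1.** *We have $q_n(2)\le5\psi(2)/\sqrt n$. Moreover, for $x\ge2$, $y\ge0$ and $\lambda\ge1$,*

$$
q_n(x)\le q_n(x+y)\le e^{y/2}q_n(x), \tag{3}
$$

$$
q_n(\lambda x)\le\lambda\big(q_n(x)+j_n(\lambda x)\big). \tag{4}
$$

*Proof.* Since $h(y)\le\psi(2)e^{y/2}$, the $k$th term of $q_n(2)$ is at most $\psi(2)e^{1/k}\sqrt{k/n}\le4\psi(2)/\sqrt n$. This gives the first assertion.

Monotonicity is clear, and the square root term causes no difficulty in (3) or (4). When $x$ is replaced by $x+y$, a term with $k\le x\wedge n$ grows by a factor of at most $e^{y/2}$. A new term has index $k=x+v\le n$ with $0<v\le y$. For it,

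$$
\frac kx\le e^{v/2},\qquad \frac{x+y}k+\ln\frac nk\le1+\ln\frac nx+(y-v).
$$

So it is at most $e^{y/2}$ times the term of $q_n(x)$ with index $x$. This proves (3).

A term of $q_n(\lambda x)$ with $k\le\lambda$ is at most $\lambda j_n(\lambda x)$. A term with $k>\lambda$ is at most $\lambda$ times the term of $q_n(x)$ with index $k/\lambda$. This proves (4). ∎

The next theorem is a worst-case counterpart of the tail estimates in [11]. We prove it directly in the form we need.

**Theorem 2.1.** *Let $x\ge2$ and $0<\delta\le1/4$.*

(i) *If $\|X\|_\psi\le1$, then $\mathsf P\{|\bar X-\mathsf EX|>6q_n(x)\}\le4e^{-x}$.*

(ii) *There is a symmetric, finitely valued $Y$ with $\|Y\|_\psi\le1$ and $\mathsf P\{|\bar Y|\ge q_n(x)/18\}\ge e^{-x}$.*

(iii) *There is a symmetric, finitely valued $Y$ with $\|Y\|_\psi\le1$ and $\mathsf P\{|\bar Y|\ge q_n(\ln(8/\delta))/100\}>\delta$.*

*Proof.* Put $m=x\wedge n$ and $y(k)=x/k+\ln(n/k)$. Write $q_n(x)=G+J$, where $G=\psi(2)\sqrt{m/n}$.

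(i) Let $y_0=\ln(n/m)$ and $b=nJ/m$. For $y\le y(m)$ we have $h(y)\le b$. Every $y\in[y(m),x+\ln n]$ equals $y(k)$ for some $k\in[1,m]$, and then $h(y)\le nJ/k\le(nJ/x)(y-y_0)$. Hence

$$
(h(y)-b)_+\le\frac{nJ}{x}(y-y_0)_+,\qquad 0\le y\le x+\ln n. \tag{5}
$$

By (1), we may assume that the copies of $X$ satisfy $|X_i|\le h(\eta_i)$, with independent standard exponential $\eta_i$. Put $X'=(-b)\vee(X\wedge b)$ and $X''=X-X'$.

Since $\mathsf E\,e^{(\eta-y_0)_+/2}=1+m/n$, each of the events

$$
\Big\{\max_i\eta_i>x+\ln n\Big\},\qquad\Big\{\sum_i(\eta_i-y_0)_+>4x\Big\}
$$

has probability at most $e^{-x}$. Outside them, (5) gives $|\overline{X''}|\le4J$. Also $b\ge h(y_0)$, so $\mathsf E|X''|\le\psi(2)\,\mathsf P\{|X|>b\}^{1/2}\le G$.

If $x\le n$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,

$$
|\overline{X'}-\mathsf EX'|\le\psi(2)\sqrt{2x/n}+2bx/n=\sqrt2\,G+2J .
$$

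If $x>n$, the left side is always at most $2b=2J$. Adding the estimates proves (i).

(ii) We construct one variable for $G$ and one for $J$. By the Paley–Zygmund inequality, independent signs satisfy

$$
\mathsf P\{|\sigma_1+\dots+\sigma_N|\ge\sqrt N/4\}\ge\tfrac13(15/16)^2>2e^{-2}>\tfrac14. \tag{6}
$$

Take $Y=\psi(2)\sigma$ and $l=\max\{1,\lfloor m/2\rfloor\}$, so that $m/4\le l\le x/2$. Split the $n$ indices into $l$ blocks of size at least $n/(2l)$. With probability at least $e^{-2l}\ge e^{-x}$, the signs in every block have sum at least $\frac14\sqrt{n/(2l)}$. On this event $\bar Y\ge G/12$.

Next let $k$ attain the maximum $J$. Put $l=\lfloor k\rfloor$, $z=e^{-x/k}\le e^{-1}$ and $p=\min\{1,8e^{-y(k)}\}$. Take

$$
Y=8^{-1/2}h(y(k))\,\sigma\chi,
$$

where $\chi$ is an independent Bernoulli variable with mean $p$. Then $\|Y\|_\psi\le1$, because $8^{1/u}\le8^{1/2}$ for $u\ge2$.

Again use $l$ blocks of size at least $n/(2l)$. Consider the event that a given block contains a nonzero summand and that the first such summand is positive. Its probability is $1/2\ge z$ if $p=1$, and otherwise is at least $(1-e^{-4z})/2\ge z$. So it occurs in all blocks with probability at least $z^l\ge e^{-x}$. Given all the $\chi_i$ and these $l$ signs, the remaining sum is symmetric. As $l\ge k/2$, we obtain $\mathsf P\{\bar Y\ge J/6\}\ge e^{-x}/2$, and hence $\mathsf P\{|\bar Y|\ge J/6\}\ge e^{-x}$.

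It remains to note that $\max\{G/12,J/6\}\ge q_n(x)/18$.

(iii) Let $L=\ln(8/\delta)$. If $L\ge5$, apply (ii) with $x=L-3$ and use (3). If $L<5$, then $q_n(L)\le5e^{3/2}\psi(2)/\sqrt n$, and $Y=\psi(2)\sigma$ works by (6). ∎

**Theorem 2.2.** *Let $\psi$ be finite. The following estimates hold with constants depending only on $\psi$.*

(i) *If $h(y)/y\le C_0h(z)/z$ for some $C_0$ and all $1\le y\le z$, then $q_n(x)\asymp\sqrt{x/n}+j_n(x)$.*

(ii) *If $h(z)/z\le C_0h(y)/y$ for some $C_0$ and all $1\le y\le z$, then $q_n(x)\asymp\sqrt{x/n}$ for $x\le n$, and $q_n(x)\asymp h(x/n)$ for $x>n$.*

*Proof.* We keep the preceding notation and write $y=y(k)$.

(i) If $x/k\ge\ln(n/k)$, then $k\le2x/y$, so $kh(y)\le2C_0h(x+\ln n)$. Otherwise $h(y)\le\psi(4)\sqrt{n/k}$, so $kh(y)/n\le\psi(4)\sqrt{x/n}$. For the lower bound, use the definition of $q_n$ and, when $x>n$, the inequality $j_n(x)\ge h(1)x/(C_0n)$.

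(ii) Since $y\ge x/m$ and $ky\le x+\sqrt{nm}$,

$$
\frac kn h(y)\le C_0\,h\Big(\frac xm\Big)\frac mn\Big(1+\frac{\sqrt{nm}}x\Big).
$$

This gives both upper bounds. The lower bounds come from $G$ and from the term $k=n$, respectively. ∎

**Example 2.2.** For $\psi(u)=u^\alpha$ and $\psi(u)=(\ln(u+1))^\lambda$ we have $h(y)\asymp\psi(y+2)$. If $\alpha\ge1$, part (i) gives $q_n(x)\asymp\sqrt{x/n}+x^\alpha/n$. Part (ii) applies to $\alpha\le1$ and to the logarithmic family.

**Example 2.3.** For $\psi(u)=e^{au^b}$, minimization in $u$ gives

$$
h(y)\asymp\exp\big\{(b+1)a^{1/(b+1)}(y/b)^{b/(b+1)}\big\},
$$

and part (i) applies.

## 3. Means of stochastic processes defined on a compact set

Let $(T,d)$ be a compact metric space of diameter $D>0$, with closed balls $B(t,r)$.

**Definition 3.1.** The class $\mathcal K$ consists of the processes with values $\xi(t)\in\mathbf F_\psi(\Omega)$ such that

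$$
\|\xi(t)-\xi(s)\|_\psi\le d(t,s),\qquad t,s\in T.
$$

The subclass $\mathcal K_0$ consists of the centered processes in $\mathcal K$ that have only finitely many sample paths, all continuous and of positive probability.

For independent copies $\xi_i$ of $\xi$, put $S_n(t)=\frac1n\sum_{i=1}^n(\xi_i(t)-\mathsf E\,\xi(t))$. Write $\operatorname{osc}f=\sup_{s,t}|f(t)-f(s)|$. Suprema of processes are taken over a countable dense set, which makes no difference for continuous paths.

**Definition 3.2.** For $0<\delta<1$ and a Borel probability measure $\mu$ on $T$, put $L=\ln(8/\delta)>2$ and

$$
\Gamma_\mu(t)=\int_0^Dq_n\Big(L+\ln\frac1{\mu(B(t,r))}\Big)dr,\qquad M_n(\delta)=\inf_\mu\sup_{t\in T}\Gamma_\mu(t).
$$

**Theorem 3.1.** *For every $\xi\in\mathcal K$, $n\ge1$ and $0<\delta<1$,*

$$
\mathsf P\{\operatorname{osc}S_n>320\,M_n(\delta)\}\le\delta/2.
$$

*Proof.* We use Bednorz's chaining with averaging operators [6], with a tail bound in place of his Orlicz condition.

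Let $g(a)=6q_n(L+\ln(1/a))$ for $0<a\le1$. Put $W_{st}=|S_n(s)-S_n(t)|/d(s,t)$ and $W_{tt}=0$. By Theorem 2.1(i) and (3), $\mathsf P\{W_{st}>zg(a)\}\le\delta a/(2z^2)$ for $z\ge1$. Therefore

$$
\mathsf E\,(W_{st}-g(a))_+\le\tfrac12\delta\,a\,g(a). \tag{7}
$$

Suppose first that $T$ is finite and $\Gamma=\max_t\Gamma_\mu(t)<\infty$. Then $\mu$ charges every point. Put $g_k=4^kg(1)$ and choose $a_k$ with $g(a_k)=g_k$ and $a_0=1$. Define

$$
r_k(t)=\min\{r\ge0:\mu(B(t,r))\ge a_k\}.
$$

The functions $r_k$ are 1-Lipschitz. Since $g(\mu(B(t,r)))\ge g_k$ for $r<r_k(t)$,

$$
\sum_{k\ge0}g_kr_k(t)\le\frac43\int_0^Dg(\mu(B(t,r)))\,dr\le8\Gamma. \tag{8}
$$

Let $P_kf(t)$ be the $\mu$-average of $f$ over $B(t,r_k(t))$. The function $P_0f$ is constant, and $P_m$ is the identity for large $m$. Hence

$$
S_n-P_0S_n=\sum_{k=0}^{m-1}P_m\cdots P_{k+1}(S_n-P_kS_n).
$$

We have $|S_n-P_kS_n|\le g_{k+1}r_k+R_k$, where $R_k(t)$ is $r_k(t)$ times the average of $(W_{st}-g_{k+1})_+$ over $s\in B(t,r_k(t))$. Moreover, $P_{k+1}R_k\le a_{k+1}^{-1}\int R_k\,d\mu$.

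The Lipschitz property gives $P_ir_k\le r_k+r_i$. By induction,

$$
P_m\cdots P_{k+1}r_k\le r_k+\sum_{i=k+1}^m2^{i-k-1}r_i .
$$

Multiplying by $g_{k+1}$ and summing over $k$, we get

$$
|S_n-P_0S_n|\le6\sum_ig_ir_i+V\le48\Gamma+V,\qquad V=\sum_{k<m}a_{k+1}^{-1}\int R_k\,d\mu .
$$

By (7) and (8), $\mathsf EV\le16\delta\Gamma$. Markov's inequality now gives $\mathsf P\{\operatorname{osc}S_n>160\Gamma\}\le\delta/2$.

For general $T$ and a finite set $F\subset T$, let $\mu_F$ be the image of $\mu$ under a Borel nearest-point map onto $F$. For $t\in F$ we have $\mu_F(B(t,r))\ge\mu(B(t,r/2))$, so $\Gamma_{\mu_F}(t)\le2\Gamma_\mu(t)$. Apply the finite case, let $F$ increase to a dense set, and take the infimum over $\mu$. ∎

For the rest of this section, fix $n\ge1$ and $0<\delta\le1/4$, and write $q=q_n$, $j=j_n$. Put

$$
w=\inf\big\{v\ge0:\ \mathsf P\{\operatorname{osc}S_n>v\}\le\delta\text{ for all }\xi\in\mathcal K_0\big\}.
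$$

**Definition 3.3.** A finite number $\Lambda$ is *admissible* if either $\Lambda=K_\psi$, or $\Lambda=1/(1-\beta)$ for some $\beta\in(0,1)$ such that $d^{1/\beta}$ is a metric.

**Theorem 3.2.** *If $\Lambda$ is admissible, then $M_n(\delta)\le C\Lambda w$, where $C$ is an absolute constant.*

We may assume that $w<\infty$. If $\mathsf P\{\operatorname{osc}S_n\ge v\}>\delta$ for some $\xi\in\mathcal K_0$, then $v\le w$. Apply this to $\xi(t)=Yd(t,t_0)$, where $t_0$ is an endpoint of a diameter and $Y$ comes from Theorem 2.1(iii). It gives

$$
Dq(L)\le100\,w. \tag{9}
$$

We need two further constructions. The first uses one large summand. Its test functions are of the kind used in necessity proofs for a single process; cf. [5, 7].

**Lemma 3.1.** *Let $\Lambda$ be admissible, let $\mu$ have finite support, and define $\Gamma^1_\mu$ as $\Gamma_\mu$ with $j$ in place of $q$. Then $\int\Gamma_\mu^1\,d\mu\le96\Lambda w$.*

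*Proof.* Put $p=4\delta/n\le1$. For $z\in\operatorname{supp}\mu$, let

$$
H(z,r)=h\Big(\ln\frac1{p\,\mu(B(z,r))}\Big).
$$

This function is bounded and nonincreasing in $r$. Since $h(y+\ln32)\le6h(y)$, we have $\int_0^DH(z,r)\,dr\ge n\Gamma^1_\mu(z)/6$.

Let $\tau$ have law $\mu$, and let $\chi$ be an independent Bernoulli variable with mean $p$. We construct $f_z\in C(T)$ such that

$$
\operatorname{osc}f_z\ge\frac n{12}\Gamma_\mu^1(z),\qquad\big\|\chi\,(f_\tau(t)-f_\tau(s))\big\|_\psi\le4\Lambda\,d(t,s). \tag{10}
$$

*The case $\Lambda=K_\psi$.* Put $f_z(t)=\int_0^{d(t,z)}H(z,2r)\,dr$. Some point is at distance at least $D/2$ from $z$, which gives the first inequality in (10).

Let $U_t=\mu(B(t,d(t,\tau)))$. Since $B(t,d(t,\tau))\subset B(\tau,2d(t,\tau))$,

$$
|f_\tau(t)-f_\tau(s)|\le d(t,s)\Big[h\Big(\ln\frac1{pU_t}\Big)+h\Big(\ln\frac1{pU_s}\Big)\Big].
$$

The variable $U_t$ is the distribution function of $d(t,\tau)$ evaluated at $d(t,\tau)$. Hence $\mathsf P\{U_t\le a\}\le a$, and so $\mathsf P\{\chi=1,\ pU_t\le a\}\le a$. Thus $\chi h(\ln(1/(pU_t)))$ is stochastically dominated by $h(\eta)$ and has norm at most $K_\psi$. This proves (10).

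*The case $\Lambda=1/(1-\beta)$.* Let $\rho=d^{1/\beta}$ and put

$$
f_z(t)=\int_0^DH(z,r)\big(1-2\rho(z,t)r^{-1/\beta}\big)_+\,dr .
$$

Then $f_z(z)=\int_0^DH(z,r)\,dr$. Some point has $\rho$-distance at least $D^{1/\beta}/2$ from $z$, and $f_z$ vanishes there. This gives the first inequality in (10).

The integrand vanishes unless $z\in E_{t,r}=\{z:\rho(z,t)\le r^{1/\beta}/2\}$. For such $z$ we have $E_{t,r}\subset B(z,r)$. Therefore (2) gives $\|\chi H(\tau,r)\mathbf 1_{E_{t,r}}(\tau)\|_\psi\le1$. By Minkowski's inequality,

$$
\big\|\chi(f_\tau(t)-f_\tau(s))\big\|_\psi\le2\int_0^\infty\min\{1,2\rho(t,s)r^{-1/\beta}\}\,dr=\frac{2^{1+\beta}}{1-\beta}\,d(t,s).
$$

This proves (10) in the second case.

Now fix $v>0$ with $\gamma=\mu\{\Gamma_\mu^1\ge v\}>0$. Let $\tau'$ have the law $\mu$ conditioned on this set. Conditioning multiplies an $L_u$ norm by at most $\gamma^{-1/u}\le\gamma^{-1/2}$. So, with independent $\sigma,\chi,\tau'$,

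$$
\xi=\frac{\sqrt\gamma}{4\Lambda}\,\sigma\chi f_{\tau'}\in\mathcal K_0 .
$$

With probability at least $1-e^{-4\delta}$, some copy has $\chi_i=1$. Take the first such $i$ and condition on everything except $\sigma_i$. Since $\operatorname{osc}$ is a seminorm, at least one value of $\sigma_i$ gives $\operatorname{osc}(nS_n)\ge\operatorname{osc}\xi_i$. Consequently

$$
\mathsf P\Big\{\operatorname{osc}S_n\ge\frac{v\sqrt\gamma}{48\Lambda}\Big\}\ge\frac{1-e^{-4\delta}}2>\delta .
$$

Thus $\mu\{\Gamma_\mu^1\ge v\}\le\min\{1,(48\Lambda w/v)^2\}$. Integration over $v$ completes the proof. ∎

The second construction uses independent variables at different scales. It yields a growth condition in the sense of Talagrand [15].

**Lemma 3.2.** *There is a function $\Phi:T\times(0,8D]\to[0,Cw]$, nondecreasing in its second argument, with the following property. Let $x\ge2$ and $N\ge5e^x$. Suppose that $z_1,\dots,z_N$ have mutual distances at least $4r>0$ and that $d(z_l,z)+2r\le R\le8D$ for all $l$. Then*

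$$
\Phi(z,R)\ge\frac{r\,q(x)}{18}+\min_l\Phi(z_l,r). \tag{11}
$$

*Proof.* Let $\mathcal C(z,r)$ consist of the $\xi\in\mathcal K_0$ with $\|\xi(t)\|_\psi\le(r-d(z,t))_+$ for all $t$. Call $v\ge0$ *attainable at* $(z,r)$ if some $\xi\in\mathcal C(z,r)$ satisfies

$$
\mathsf E\Big(v-\max_{B(z,r)}S_n\Big)_+\le\frac v4 .
$$

By scaling, the attainable numbers form an interval containing $0$. Let $\Phi(z,r)$ be their supremum. It is nondecreasing in $r$.

If $v>0$ is attainable, then $\max_{B(z,r)}S_n>v/2$ with probability at least $1/2$. By Chebyshev's inequality, $|S_n(z)|\le3r\psi(2)/\sqrt n\le24Dq(L)$ with probability at least $8/9$. Both events occur together with probability greater than $1/4$. Hence $v/2-24Dq(L)\le w$, and (9) gives $\Phi\le Cw$.

To prove (11), keep $2N'$ of the points, where $N'=\lceil2e^x\rceil$. Let $v$ be attainable at every $(z_l,r)$, by means of processes $\xi^{(l)}$. Let $Y^{(1)},\dots,Y^{(N')}$ be copies of the variable in Theorem 2.1(ii). Take all these objects independent, and put $Y^{(N'+l)}=-Y^{(l)}$. Define

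$$
\phi_l(t)=\min\{r,(2r-d(z_l,t))_+\},\qquad\zeta_l=\xi^{(l)}+Y^{(l)}\phi_l,\qquad\xi=\sum_{l=1}^{2N'}\zeta_l .
$$

We first check that $\zeta_l\in\mathcal C(z_l,2r)$. Clearly $\|\zeta_l(t)\|_\psi\le(2r-d(z_l,t))_+$. On $B(z_l,r)$ the function $\phi_l$ is constant. Outside this ball $\xi^{(l)}$ vanishes, and $\phi_l$ is 1-Lipschitz. In the remaining case $d(z_l,t)\le r<d(z_l,s)$,

$$
\|\zeta_l(t)-\zeta_l(s)\|_\psi\le(r-d(z_l,t))+(d(z_l,s)-r)\le d(t,s).
$$

The open balls of radius $2r$ about the $z_l$ are disjoint. If $t$ and $s$ lie in two different ones, with centers $z_l$ and $z_k$, then

$$
\|\xi(t)-\xi(s)\|_\psi\le4r-d(z_l,t)-d(z_k,s)\le d(t,s).
$$

In all other cases at most one $\zeta_l$ contributes to the increment. Since also $2r-d(z_l,t)\le R-d(z,t)$, we have $\xi\in\mathcal C(z,R)$.

On $B(z_l,r)\subset B(z,R)$, the sample mean of $\xi$ equals $S_n^{(l)}+r\bar Y^{(l)}$, where $S_n^{(l)}$ is the sample mean of $\xi^{(l)}$. Let $l^*$ be the first index maximizing $\bar Y^{(l)}$. It is independent of the processes $S_n^{(l)}$.

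Put $a=q(x)/18$. The variable $\bar Y^{(l^*)}=\max_{l\le N'}|\bar Y^{(l)}|$ is nonnegative, and it is less than $a$ with probability at most $(1-e^{-x})^{N'}\le e^{-2}<1/4$. Hence

$$
\mathsf E\Big(ra+v-\max_{B(z,R)}S_n\Big)_+\le r\,\mathsf E\big(a-\bar Y^{(l^*)}\big)_++\mathsf E\Big(v-\max_{B(z_{l^*},r)}S_n^{(l^*)}\Big)_+\le\frac{ra+v}4 .
$$

So $ra+v$ is attainable at $(z,R)$, and (11) follows. ∎

*Proof of Theorem 3.2.* Controlling local covering numbers by differences of a functional is an idea from [15] and van Handel [16]. A fixed point argument related to Step 3 is used by Mendel and Naor [17].

In Steps 1 and 2, $\mu$ is any finitely supported probability measure and $t$ ranges over its support. Put $r_i=8^{-i}D$ for $i\ge-1$, and

$$
x_i(t)=L+\ln\frac1{\mu(B(t,r_i))},\qquad i\ge0 .
$$

Thus $x_0=L$.

*Step 1: the differences $x_i-x_{i-1}$.* For $i\ge1$, let $\Delta_i(t)=\Phi(t,r_{i-2})-\Phi(t,r_{i+1})\ge0$. Telescoping gives $\sum_i\Delta_i(t)\le Cw$. Let $y_i(t)$ be the least integer $y\ge2$ with $r_{i+1}q(y)>18\Delta_i(t)$. By minimality and (3),

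$$
r_{i+1}q(y_i(t))\le r_{i+1}q(2)+18\sqrt e\,\Delta_i(t).
$$

Together with (9), this yields

$$
\sum_{i\ge1}r_i\,q(y_i(t))\le Cw. \tag{12}
$$

Fix $i$, $y$ and $s\in T$, and let $E=\{t\in\operatorname{supp}\mu\cap B(s,r_{i-1}):y_i(t)=y\}$. Choose a maximal family $z_1,\dots,z_N$ in $E$ with mutual distances at least $r_i/2=4r_{i+1}$.

We claim that $N<5e^y$. Otherwise apply (11) with $r=r_{i+1}$ and $R=r_{i-2}$, taking for $z$ the point $z_l$ with the least value of $\Phi(z_l,r_{i+1})$. This gives $18\Delta_i(z)\ge r_{i+1}q(y)$, contrary to $y_i(z)=y$.

The balls $B(z_l,r_i/2)$ cover $E$. If $t$ belongs to one of them, then $B(t,r_i)$ contains that ball. Therefore

$$
\int_E\frac{d\mu(t)}{\mu(B(t,r_i))}\le5e^y .
$$

Integrating with respect to $d\mu(s)$ and changing the order of integration, we obtain

$$
\int_{\{y_i=y\}}e^{x_i-x_{i-1}}\,d\mu\le5e^y .
$$

Put $b_i=(x_i-x_{i-1}-2y_i)_+$. It follows that

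$$
\int e^{b_i}\,d\mu\le1+5\sum_{y\ge2}e^{-y}\le3. \tag{13}
$$

*Step 2: summation over scales.* We have

$$
x_i\le x_{i-1}+2y_i+b_i\le4\max\{x_{i-1},\,y_i,\,2+b_i\}.
$$

If $x_i$ exceeds this maximum, apply (4) with $\lambda\le4$ equal to their ratio. Otherwise use monotonicity. In both cases, by (3),

$$
q(x_i)\le4q(x_{i-1})+4q(y_i)+4e^{b_i/2}q(2)+4j(x_i). \tag{14}
$$

The number $\Sigma=\sum_{i\ge1}r_i\int q(x_i)\,d\mu$ is finite, because $\mu$ has finite support. Comparison of sums and integrals gives

$$
\int\Gamma_\mu\,d\mu\le7\Sigma,\qquad\sum_{i\ge1}r_i\,j(x_i(t))\le\tfrac87\,\Gamma^1_\mu(t).
$$

Multiply (14) by $r_i=r_{i-1}/8$, sum over $i$, and integrate. By (9), (12), (13) and Lemma 3.1,

$$
\Sigma\le\tfrac12\big(\Sigma+Dq(L)\big)+C\Lambda w .
$$

Hence there is an absolute constant $C_1$ such that

$$
\int\Gamma_\mu\,d\mu\le C_1\Lambda w\quad\text{for every finitely supported }\mu. \tag{15}
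$$

*Step 3: one measure for all points.* For $t\in T$, let $\mathcal M_t$ be the set of probability measures $\mu$ on $T$ with $\Gamma_\mu(t)\le C_1\Lambda w$. It is weakly closed, by the portmanteau theorem and Fatou's lemma. By (15), each finitely supported $\mu$ belongs to $\mathcal M_t$ for some $t$ in its support.

The Knaster–Kuratowski–Mazurkiewicz lemma [18] states that closed subsets of a simplex, indexed by its vertices, have a common point if every face is covered by the sets indexed by the vertices of that face. Applied to the simplex of probability measures on a finite set $F\subset T$, it gives $\bigcap_{t\in F}\mathcal M_t\ne\emptyset$. The probability measures on $T$ form a weakly compact set, so some $\mu$ belongs to every $\mathcal M_t$. Thus $M_n(\delta)\le C_1\Lambda w$. ∎

## 4. The best guaranteed accuracy in $C(T)$ for integrals depending on a parameter

Let $(\mathcal S,\mathcal A,P)$ be a probability space. Let $f(s,t)$ be integrable in $s\in\mathcal S$ and continuous in $t\in T$. Regarding $\xi(t)=f(\cdot,t)$ as a process with independent copies $\xi_i$, we put

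$$
I(t)=\int_{\mathcal S}f(s,t)\,dP(s),\qquad Z_n(t)=\frac1n\sum_{i=1}^n\xi_i(t).
$$

**Definition 4.1.** Fix $A\ge0$. The *best guaranteed accuracy* $\varepsilon_n(\delta)$ at reliability $1-\delta$ is the infimum of the numbers $\varepsilon$ such that

$$
\mathsf P\Big\{\sup_{t\in T}|Z_n(t)-I(t)|>\varepsilon\Big\}\le\delta
$$

for all such integrands, on all probability spaces, with $\xi\in\mathcal K$ and $\inf_t\|\xi(t)\|_\psi\le A$.

The increment assumption of [1] has the form $\|\xi(t)-\xi(s)\|_\psi\le\omega(\rho(t,s))$, with a modulus of continuity $\omega$. By the triangle inequality, it is equivalent to ours when $d$ is the largest pseudometric below $\omega\circ\rho$ and points at distance zero are identified.

**Theorem 4.1.** *Let $\psi$ be as in Definition 2.1, let $(T,d)$ be compact, and let $n\ge1$.*

(i) *For every $0<\delta<1$,*

$$
\varepsilon_n(\delta)\le6A\,q_n\Big(\ln\frac8\delta\Big)+320\,M_n(\delta).
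$$

(ii) *Let $0<\delta\le1/4$. Suppose that $\Lambda=K_\psi<\infty$, or that $\Lambda=1/(1-\beta)$ where $0<\beta<1$ and $d^{1/\beta}$ is a metric. Then, with an absolute constant $c>0$,*

$$
\varepsilon_n(\delta)\ge c\Big(A\,q_n\Big(\ln\frac8\delta\Big)+\frac{M_n(\delta)}{\Lambda}\Big).
$$

*This remains true if only integrands on $\mathcal S=[0,1]$, with Lebesgue measure, that are step functions of $s$ are allowed.*

*Proof.* (i) The continuous function $t\mapsto\|\xi(t)\|_\psi$ attains its minimum at some $t_0$. By Theorem 2.1(i), $|S_n(t_0)|\le6Aq_n(L)$ with probability at least $1-\delta/2$. Now use $\sup|Z_n-I|\le|S_n(t_0)|+\operatorname{osc}S_n$ and Theorem 3.1.

(ii) The integrand $\xi(t)\equiv AY$, with $Y$ from Theorem 2.1(iii), gives $\varepsilon_n(\delta)\ge Aq_n(L)/100$. For $\xi\in\mathcal K_0$ and any $t_0$, the process $\xi-\xi(t_0)$ is allowed in Definition 4.1, and its uniform error is at least $\frac12\operatorname{osc}S_n$. Hence $w\le2\varepsilon_n(\delta)$, and Theorem 3.2 applies. All these processes have finitely many paths, so they can be realized by step functions on $[0,1]$. ∎

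**Remark 4.1.** Condition $\mathbf H$ requires $\|\sum X_i\|_\psi^2\le C_\psi\sum\|X_i\|_\psi^2$ for independent centered variables. Applied to random signs, together with the central limit theorem, it forces $\inf_u\psi(u)/\sqrt u>0$. So Theorem 4.1 of [1] does not apply to $u^\alpha$ with $\alpha<1/2$, or to $(\ln(u+1))^\lambda$. Both parts of the theorem above do.

For cubes, the infimum over measures can be evaluated with constants independent of the dimension.

**Theorem 4.2.** *Let $T=[0,R]^\nu$ and $d(t,s)=C_0\max_i|t_i-s_i|^\beta$, where $C_0>0$ and $0<\beta\le1$. Put $D=C_0R^\beta$, $\theta=\nu/\beta$, $L=\ln(8/\delta)$, and*

$$
Q=\int_0^\infty e^{-v}q_n(L+\theta v)\,dv .
$$

*Then $\varepsilon_n(\delta)\le6Aq_n(L)+320DQ$ for $0<\delta<1$. If $\delta\le1/4$ and $\Lambda=\min\{K_\psi,1/(1-\beta)\}$ is finite, then $\varepsilon_n(\delta)\ge c\,(Aq_n(L)+DQ/\Lambda)$.*

*Proof.* By Theorem 4.1, it suffices to show that $DQ/6\le M_n(\delta)\le DQ$. Normalized Lebesgue measure satisfies $\mu(B(t,r))\ge(r/D)^\theta$ for $r\le D$. The substitution $r=De^{-v}$ gives the upper bound.

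Now let $\mu$ be arbitrary, and let $U(t,\ell)$ be the open cube with center $t$ and side $2\ell$. We claim that some $t\in T$ satisfies $\mu(U(t,\ell))\le(6\ell/R)^\nu$ for all $\ell>0$. Otherwise $T$ is covered by finitely many cubes violating this inequality. By Vitali's lemma there are disjoint cubes $U(t_k,\ell_k)$ among them whose triples cover $T$. Comparing volumes gives

$$
1\le\sum_k(6\ell_k/R)^\nu<\sum_k\mu(U(t_k,\ell_k))\le1,
$$

a contradiction. At the point $t$ so obtained, $\mu(B(t,r))\le(6r/D)^\theta$ for all $r>0$. Integration over $0<r<D/6$ gives $\Gamma_\mu(t)\ge DQ/6$. ∎

In the examples we use the setting of Theorem 4.2, with $A\le D$ and $\delta\le1/4$. All constants depend only on $\psi$.

**Example 4.1.** Let $\psi(u)=u^\alpha$ with $\alpha>0$, and put $x=\theta+L$. By Example 2.2, $q_n(2y)\le Cq_n(y)$. Hence $Q\asymp q_n(x)$ and $\varepsilon_n(\delta)\asymp Dq_n(x)$. For $\varepsilon\le cD$, the number of trials that is necessary and sufficient for accuracy $\varepsilon$ therefore has the order

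$$
x\Big(\frac D\varepsilon\Big)^2+x^\alpha\,\frac D\varepsilon .
$$

For $\psi(u)=(\ln(u+1))^\lambda$, the same argument gives $x(D/\varepsilon)^2$.

In comparison, Theorem 4.2 of [1] treats $\alpha\ge1/2$ and asks for a number of trials of order $\theta^2L^{2\alpha}(D/\varepsilon)^2$. That statement also needs a correction when $\alpha>1$, because the exponent $\alpha$ of the logarithm is omitted in formula (7) there. For $n=1$ and $\delta=1/4$ it would give accuracy of order $D\theta$, whereas the true order is $D\theta^\alpha$.

**Example 4.2.** Let $\psi(u)=e^{au}$ with $a>0$, which is the moment growth of a lognormal variable. Put $\ell=\ln(8n/\delta)$. By Example 2.3,

$$
\varepsilon_n(\delta)\asymp D\Big(\sqrt{\frac{\theta+L}n}+\frac{J}{n}\Big),\qquad J=\int_0^\infty e^{2\sqrt{a(\ell+\theta v)}-v}\,dv .
$$

The substitution $z=\sqrt{\ell+\theta v}$ gives

$$
J=e^{a\theta+\ell/\theta}\int_{\sqrt\ell}^\infty\frac{2z}\theta\,e^{-(z-\theta\sqrt a)^2/\theta}\,dz .
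$$

If $\ell\le a\theta^2$, the last integral lies between $\sqrt{\pi a\theta}$ and $1+2\sqrt{\pi a\theta}$. In this range,

$$
\varepsilon_n(\delta)\asymp D\Big(\sqrt{\frac{\theta+L}{n}}+\frac{\sqrt\theta\,e^{a\theta}}{\delta^{1/\theta}\,n^{1-1/\theta}}\Big).
$$

The factor $\sqrt\theta$ is the order of the number of scales at which one large summand makes comparable contributions. If $\ell\ge4a\theta^2$, then $2\sqrt{a(\ell+\theta v)}\le2\sqrt{a\ell}+v/2$, and so $J\asymp e^{2\sqrt{a\ell}}$.

The usual chaining with moments of order $2^k$ does not give these estimates. A partition of the cube into at most $2^{2^k}$ sets has a member of diameter at least $D2^{-2^k/\theta}$. The product of this number with $\psi(2^k)$ is unbounded as soon as $a\theta>\ln2$.

## 5. Concluding remarks

One majorizing measure integral bounds the uniform error of the Monte Carlo method for every space $\mathbf F_\psi(\Omega)$, without condition $\mathbf H$. For $\delta\le1/4$ it gives the exact order at every sample size, provided that $K_\psi<\infty$ or some power greater than one of $d$ is a metric. When both conditions fail, we claim only the upper bound. The lower bound concerns the sample mean and the worst integrand in the class, so a particular integrand or another estimator may have a smaller error. We have not optimized the numerical constants.
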